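# Optimal Replicable Estimation of Distribution Functions and Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator is $\rho$-replicable if two runs on independent samples, with a common random seed, return the same output with probability at least $1-\rho$. We determine how many observations are needed to estimate a cumulative distribution function (CDF) replicably, with uniform error $\alpha$ and failure probability $\beta$. On $\{1,\ldots,B\}^d$ with $d$ fixed, the answer is
$$
\Theta_d\left(\frac{\log^{2d+1}\min\{B,1/\alpha\}}{\alpha^2\rho^2}+\frac{\log(1/\beta)}{\alpha^2}\right)
$$
for every $B$ up to a tower of height $\log(1/\alpha)$. On larger domains, an additive term $(\log^*B)^{\Theta(1)}/(\alpha^2\rho^2)$ is necessary and sufficient. For $k$ equally spaced quantiles, the logarithmic factor becomes $\log^3(2k)$. The procedure learns all its thresholds from one cohort and estimates the CDF at those thresholds from another. The lower bounds apply to arbitrary algorithms.

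## 1 Introduction

Clinicians read a child's weight against a published table of percentiles (WHO, 2006). A team repeating the underlying study would obtain a similar table, but not the same one. Replicability, introduced by Impagliazzo et al. (2022), asks for an analysis that returns an identical table when the teams share a random seed. We study its cost when the table describes an entire distribution.

Without this requirement, a whole CDF is no harder to estimate than one probability. In every fixed dimension, $O(\alpha^{-2})$ observations give uniform error $\alpha$ (Dvoretzky et al., 1956; Kiefer, 1961). Estimating one probability replicably takes order $(\alpha\rho)^{-2}$ observations (Impagliazzo et al., 2022; Hopkins et al., 2024). The question is whether uniformity over thresholds is still free, and what it costs if it is not.

Direct replicable procedures treat a single quantile. On a domain of size $B$, the median algorithm of Impagliazzo et al. (2022) uses a sample exponential in $\log^*B$. The binary search of Kalavasis et al. (2024) uses one polynomial in $\log B$. For a whole CDF, one can convert a differentially private algorithm (Bun et al., 2015, 2023). This route multiplies $(\alpha\rho)^{-2}$ by a domain factor and by logarithms from both the private algorithm and the conversion. To our knowledge, no lower bound with a stronger dependence on $\alpha$ than the one-probability bound was available in any fixed dimension.

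Write $L=\log\min\{B,1/\alpha\}$. We prove that the optimal sample size $n_d$ satisfies
$$
\frac{L^{2d+1}+\log^*B}{\alpha^2\rho^2}+\frac{\log(1/\beta)}{\alpha^2}
\;\lesssim_d\; n_d\;\lesssim_d\;
\frac{L^{2d+1}+m_B}{\alpha^2\rho^2}+\frac{\log(1/\beta)}{\alpha^2},
$$
where $m_B=\widetilde O((\log^*B)^2)$ is the cost of one replicable median at constant accuracy. Uniformity therefore costs a factor of order $\log^3(1/\alpha)$ on the line, and two more logarithms for each further coordinate.

The upper bound begins by learning $O(1/\alpha)$ thresholds with little mass between neighbors. All splitting decisions use the same observations. They are randomized smoothly, so their errors add in squared Hellinger distance and no logarithm is lost. A Gaussian tree mechanism then estimates the CDF at these thresholds.

The lower bound is geometric. For a fixed seed, a replicable algorithm divides the space of distributions into regions with small total boundary. We construct a bounded vector field whose divergence is large wherever a given output is accurate. The divergence theorem then forces the boundary to be large.

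Section 2 describes the procedure and Section 3 states the guarantees. Section 4 relates them to private query release, and Section 5 records what remains open. The appendices contain the proofs.

## 2 Learned thresholds and replicable estimation

Let $[B]=\{1,\ldots,B\}$ with $B\ge2$. Logarithms have base two, and $\log^*$ is the iterated logarithm. Observations are drawn independently from an arbitrary law $P$ on $[B]^d$, with CDF $F(x)=P\{X\le x\}$ in the coordinatewise order. We set $F(x)=0$ if a coordinate of $x$ is zero. An algorithm $A$ is *$\rho$-replicable* if, for every $P$,
$$
\mathbb P\{A(S;r)\ne A(S';r)\}\le\rho,
$$
where the samples $S,S'\sim P^n$ and the seed $r$ are independent.

We consider two losses. The first is for a function $o:[B]^d\to\mathbb R$. The second, with $d=1$, is for estimates $q\in[B]^k$ of the quantiles at levels $\tau\in[0,1]^k$:
$$
\ell(o,F)=\|o-F\|_\infty,\qquad
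\ell(q,F)=\max_{j\le k}\max\{F(q_j-1)-\tau_j,\ \tau_j-F(q_j),\ 0\}.
$$
An output is *$\alpha$-accurate* if its loss is at most $\alpha$. Let $n_d(B,\alpha,\rho,\beta)$ and $n_\tau(B,\alpha,\rho,\beta)$ be the least sample sizes of $\rho$-replicable algorithms for these tasks that are $\alpha$-accurate with probability at least $1-\beta$ under every $P$.

Our only subroutine is a rough median. Define
$$
m_B=n_{\tau}(B,1/4,1/100,1/100)\qquad\text{for }\tau=(1/2).
$$
Cohen et al. (2023) find a point between the smallest and largest of $\widetilde O(\varepsilon^{-1}\log^*B)$ inputs with $(\varepsilon,\delta)$-privacy, suppressing factors polylogarithmic in $\log^*B$ and $1/\delta$. Applied to the middle fifth of a sample, this gives a rough median. The near-quadratic conversion of Bun et al. (2023) then yields
$$
m_B\le(\log^*B)^2\operatorname{polylog}(\log^*B).\tag{2.1}
$$
Our two theorems use only the definition of $m_B$.

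We also use *correlated sampling* (Kleinberg and Tardos, 2002). On a finite set, there is a sampler $\mathrm{CS}(Q;r)$ with law $Q$ such that $\mathbb P\{\mathrm{CS}(Q;r)\ne\mathrm{CS}(Q';r)\}\le2\,\mathrm{TV}(Q,Q')$. Suppose a procedure has output law $Q_S$ given the data, and an *ideal law* $Q_P$, depending only on $P$, satisfies
$$
\mathbb E\,\mathrm{TV}(Q_S,Q_P)\le\gamma/4.\tag{2.2}
$$
Then $\mathrm{CS}(Q_S;r)$ equals $\mathrm{CS}(Q_P;r)$ except with probability $\gamma/2$, so it is $\gamma$-replicable. When procedures run consecutively on fresh data and seeds, their disagreement probabilities add, as do their failure probabilities.

### 2.1 Many thresholds from one cohort

Fix a known set $W\subseteq[B]$ and a resolution $\eta\le1$. Divide the cohort into $N$ batches of size $\lceil8m_B/\eta\rceil$. Given an interval $I$ and a seed $r$, each batch casts one vote. It votes $\mathsf{stop}$ if fewer than $m_B$ of its observations lie in $I\cap W$. Otherwise it runs the rough median with seed $r$ on the first $m_B$ of them and votes for the result, clipped to $I$.

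Let $\widehat\pi_{I,r}$ be the vector of vote frequencies. For a probability vector $\pi$ on $I\cup\{\mathsf{stop}\}$, let $\Gamma(\pi)$ give probability
$$
(\pi(s)-1/4)_+^2
$$
to each symbol $s$, and the remaining probability to a new symbol $\mathsf{wait}$.

Begin with no thresholds and one active interval, $[B]$. At each step, take the leftmost active interval $I$, draw a new seed $r$, and draw a symbol from $\Gamma(\widehat\pi_{I,r})$. A point $y$ becomes a threshold, and the nonempty components of $I\setminus\{y\}$ replace $I$. The symbol $\mathsf{stop}$ retires $I$, and $\mathsf{wait}$ changes nothing. Once no interval is active, every symbol is $\mathsf{wait}$. The procedure applies correlated sampling to the law of the threshold set after $T$ steps.

**Proposition 2.1 (Replicable thresholds).** *Let $\gamma\in(0,1)$ and $0<\eta\le\min\{\mu,1\}$. For suitable $N$ and $T$, this procedure is $\gamma$-replicable, uses $O_\gamma(m_B\mu/\eta^2)$ observations, and returns a set $G$ of $O_\gamma(\mu/\eta)$ thresholds. If $P(W)\le\mu$, then with probability at least $1-\gamma$ every interval $I$ disjoint from $G$ has $P(I\cap W)\le\eta$.*

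### 2.2 Tree estimates at the learned thresholds

The thresholds divide each axis into consecutive cells, which we arrange as the leaves of a binary tree. A *box* is a product of $d$ nodes, one from each tree. We add independent Gaussian noise to the empirical mass of each box in a fresh cohort, and estimate $F$ by summing boxes.

**Proposition 2.2 (Fixed thresholds).** *Let $\alpha,\gamma\in(0,1)$, and let $G_1,\ldots,G_d\subseteq[B]$ have at most $K\ge1$ elements each. There is a $\gamma$-replicable procedure using $O_{d,\gamma}(\alpha^{-2}\log^{2d+1}(2K))$ observations that, with probability at least $1-\gamma$, estimates $F$ within $\alpha$ on all of $G_1\times\cdots\times G_d$.*

### 2.3 Amplification

It suffices to run these two steps with constant $\gamma$.

**Proposition 2.3 (Amplification).** *Fix either loss and $\alpha\in(0,1)$. Suppose a $1/100$-replicable algorithm uses $n_0$ observations and is $\alpha$-accurate with probability at least $99/100$. For all $\rho,\beta\in(0,1/2)$, there is a $\rho$-replicable algorithm that is $5\alpha$-accurate with probability at least $1-\beta$ and has sample size*
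$$
O_d\left(\frac{n_0+\alpha^{-2}}{\rho^2}+\frac{\log(1/\beta)}{\alpha^2}\right).
$$

**Algorithm 1: Replicable CDF estimation**

*Input:* $B,d,\alpha,\rho,\beta$. Set $\eta=\alpha/(5d+5)$ and $\gamma=1/(100d+100)$.

1. Apply Proposition 2.1 to each marginal, with $W=[B]$ and $\mu=1$, obtaining $G_1,\ldots,G_d$.
2. Apply Proposition 2.2 to these sets with accuracy $\eta$.
3. Extend the estimate to $[B]^d$ by rounding coordinate $i$ down to $G_i\cup\{0\}$. Use the value zero if any coordinate rounds to zero.
4. Amplify Steps 1–3 by Proposition 2.3 and return the result.

## 3 Theoretical guarantees

We first give two lower bounds, one for each cohort, and then the sample complexities. Throughout this section and its proofs, $\alpha,\rho,\beta\in(0,1/100]$. The positive constants $c,C$ are absolute, and $c_d,C_d$ depend only on $d$.

### 3.1 The costs of estimating and of locating

Let $h\ge1$ be an integer, $K=4^h$ and $D=K^d$. Fix $\delta\in(0,1]$ and $w\in[1/(8D),1/(4D)]$. For $\theta\in[0,1]^D$, define
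$$
P_\theta(z)=w(1+\delta\theta_z),\qquad z\in[K]^d,\tag{3.1}
$$
and put the remaining mass at $(K+1,\ldots,K+1)$. Set $\kappa_d=2^{-10}5^{1-d}$.

**Proposition 3.1 (Known thresholds).** *Assume $8\alpha D^{3/2}\le\kappa_d\delta$. Suppose that, under every $P_\theta$, an algorithm with $n$ observations is $\rho$-replicable and estimates the CDF within $\alpha$ on $[K]^d$ with probability at least $1-\beta$. Then*
$$
n\ge\left(\frac{\kappa_d}{64}\right)^2\frac{h^{2d+1}}{\alpha^2\rho^2}.
$$

The logarithmic cost is thus present even when the support is known. The next bound measures the separate cost of finding the thresholds.

**Proposition 3.2 (Unknown thresholds).** *Suppose the levels $\tau_1<\cdots<\tau_k$ are at distance at least $20\alpha$ from each other and from $0$ and $1$. If $B\ge\max\{C,(2k)^4\}$, then*
$$
n_\tau(B,\alpha,\rho,\beta)\ge c\,\frac{k\log^*B}{\alpha\rho^2}.
$$

### 3.2 Optimal sample sizes

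**Theorem 3.3 (Distribution functions).** *For all $d\ge1$ and $B\ge2$, with $L=\log\min\{B,1/\alpha\}$,*
$$
\frac{c_d}{\alpha^2}\left\{\frac{L^{2d+1}+\log^*B}{\rho^2}+\log\frac1\beta\right\}
\le n_d(B,\alpha,\rho,\beta)\le
\frac{C_d}{\alpha^2}\left\{\frac{L^{2d+1}+m_B}{\rho^2}+\log\frac1\beta\right\}.
$$

If $\log^*B\le\log(1/\alpha)$, then $\log^*B=O(L)$, and (2.1) gives $m_B=O(L^3)$. The two sides then match.

**Corollary 3.4 (Sharp rate).** *If $\log^*B\le\log(1/\alpha)$, then*
$$
n_d(B,\alpha,\rho,\beta)\asymp_d\frac{L^{2d+1}}{\alpha^2\rho^2}+\frac{\log(1/\beta)}{\alpha^2}.
$$

A table with fewer entries is cheaper.

**Theorem 3.5 (Many quantiles).** *For every $k\ge1$ and $\tau\in[0,1]^k$,*
$$
n_\tau(B,\alpha,\rho,\beta)\le C\left\{\frac{\log^3(2k)}{\alpha^2\rho^2}+\frac{k\,m_B}{\alpha\rho^2}+\frac{\log(1/\beta)}{\alpha^2}\right\}.
$$
*If $\tau_j=j/(k+1)$ and $k\le1/\alpha\le B$, the reverse inequality holds with $c$ in place of $C$ and $\log^*B$ in place of $m_B$.*

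These bounds match whenever $k\alpha m_B\le\log^3(2k)$. For a fixed number of quantiles, the domain size enters only at order $1/\alpha$. For the whole CDF, it necessarily enters at order $1/\alpha^2$.

## 4 Connections with private query release

The tree mechanism is due to Dwork et al. (2010) and Chan et al. (2011). Trees built on learned thresholds appear in Bun et al. (2015) under central privacy, and with a fresh cohort in Liu and Hu (2026) under local privacy. Proposition 2.1 supplies such thresholds replicably, at a cost that adds to that of the tree.

Bairaktari et al. (2026) show that approximately private prefix sums of length $K$ require maximum error of order $\log^{3/2}K$. Harrison and Leeman (2026) obtain tight bounds in further privacy regimes. These results do not give Proposition 3.1 through the known conversion from replicability to privacy. That conversion roughly preserves sample size (Bun et al., 2023), so it transfers a bound of order $\alpha^{-1}\log^{3/2}K$. For $K\le1/\alpha$, this is below the cost of estimating one probability. Proposition 3.1 gives the square of that quantity, the factor $\rho^{-2}$, and the extension to every dimension.

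## 5 Concluding remarks

Under replicability, uniform estimation of a $d$-variate CDF costs a factor of order $L^{2d+1}$ more than estimation of one probability. The dependence on accuracy, replicability and confidence is determined up to constants in the range of Corollary 3.4.

Two questions are not settled here. When the domain term dominates, our bounds place the exponent of $\log^*B$ between one and two. Also, the procedure uses correlated sampling on large finite sets, and we make no claim that it runs in polynomial time.

## Proof organization

Appendices A and B prove the upper bounds. The use of (2.2) follows Bun et al. (2023) and Kalavasis et al. (2023). Lemma A.1 is a form of the Hellinger chain inequality of Jayram (2009), included with a short proof. Amplification uses the random frequency threshold of Impagliazzo et al. (2022); an additive cost for confidence also appears in Banihashem et al. (2026).

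Appendices C–F prove the lower bounds. The link between replicability and surface area is due to Hopkins et al. (2024). Inequality (D.1) adapts the telescoping tree potentials of Bairaktari et al. (2026) and Harrison and Leeman (2026). The tensor product over the other coordinates parallels Matoušek et al. (2020). Ramsey arguments for threshold problems go back, in private learning, to Alon et al. (2019).

## Appendix A. Learning the Thresholds

Write $\mathrm{Hel}^2(p,q)=\sum_s(\sqrt{p(s)}-\sqrt{q(s)})^2$.

**Lemma A.1 (Adaptive accumulation).** *Let $Q,Q'$ be laws of a length-$T$ sequence over a finite alphabet, generated by history-dependent kernels $Q_t,Q'_t$. Then*
$$
\mathrm{TV}(Q,Q')\le3\Big\{\mathbb E_Q\sum_{t\le T}\mathrm{Hel}^2(Q_t,Q'_t)\Big\}^{1/2}.
$$

*Proof.* Work under $Q$. Put $\Delta_t=\mathrm{Hel}^2(Q_t,Q'_t)$, let $Y_t$ be $\sqrt{Q'_t/Q_t}$ at the observed symbol, and let $X_t=Y_1\cdots Y_t$. Given the past, $1-Y_t$ has mean $\Delta_t/2$ and second moment at most $\Delta_t$.

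Let $f(x)=(1-x)_+^2$. For $0\le x\le1$,
$$
f(xY_t)\le(1-xY_t)^2=f(x)+2x(1-x)(1-Y_t)+x^2(1-Y_t)^2.
$$
For $x>1$, we have $f(xY_t)\le(1-Y_t)^2$. In both cases, the conditional mean of $f(X_t)-f(X_{t-1})$ is at most $2\Delta_t$. Since $f(X_0)=0$,
$$
\mathrm{TV}(Q,Q')=\mathbb E(1-X_T^2)_+\le2\{\mathbb Ef(X_T)\}^{1/2}\le2\Big\{2\,\mathbb E\sum_t\Delta_t\Big\}^{1/2}.\qquad\square
$$

*Proof of Proposition 2.1.* Write $m=m_B$ and $\nu(I)=P(I\cap W)$. Let $\pi_{I,r}$ be the law of one vote. The ideal process uses $\pi_{I,r}$ in place of $\widehat\pi_{I,r}$.

*Step 1: retired intervals have small mass.* If $\nu(I)>\eta$, the number of batch observations in $I\cap W$ is binomial with mean at least $8m$. Chebyshev's inequality gives $\pi_{I,r}(\mathsf{stop})\le8/49<1/4$. The ideal process therefore never retires $I$.

*Step 2: the ideal process finishes quickly.* Assume $P(W)\le\mu$, and for now let the process run without a time limit. Call $I$ *light* if $\nu(I)\le\eta/36$. A batch has at most $9m/\eta$ observations, so Markov's inequality gives $\pi_{I,r}(\mathsf{stop})\ge3/4$ for light $I$. Such an interval is never split, and each visit retires it with probability at least $1/4$.

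Call a step on any other interval *productive* if it retires $I$ or splits it at a $1/4$-accurate median of $P(\cdot\mid I\cap W)$. We claim that this has probability at least $1/20$. The probability of a $\mathsf{stop}$ vote does not depend on $r$. If it is at least $1/2$, retirement has probability at least $1/16$.

Otherwise, let $b_r$ be the largest probability with which the subroutine, with seed $r$, returns a particular accurate median. Two runs agree on an accurate median with probability at least $0.98$, so $\mathbb Eb_r\ge0.98$. Given that a batch contains $m$ observations in $I\cap W$, the first $m$ are independent draws from the conditional law. By Jensen's inequality, an accurate split has probability at least
$$
\mathbb E(b_r/2-1/4)_+^2\ge0.24^2>1/20.
$$

Put $\eta'=\eta/144$ and consider the potential
$$
\Psi=\sum_{I\text{ active}}(\nu(I)-\eta')_+ .
$$
It is initially at most $\mu$ and never increases. A productive step lowers it by at least $\eta'$. This is clear for a retirement, and for a split in which both parts have mass above $\eta'$. In any other accurate split, the parts contribute at most $3\nu(I)/4-\eta'$, a decrease of at least $\nu(I)/4>\eta'$.

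There are thus at most $144\mu/\eta$ productive steps. The expected number of steps on intervals that are not light is at most $2880\mu/\eta$. Each creates at most two light intervals, and each light interval takes at most four steps in expectation. The expected total is therefore at most $C_0\mu/\eta$ for an absolute constant $C_0$.

Set $T=\lceil2C_0\mu/(\gamma\eta)\rceil$. With probability at least $1-\gamma/2$, no interval is active after $T$ steps. By Step 1, the ideal threshold set then has the required property.

*Step 3: comparison with the ideal process.* For probability vectors $\pi,\pi'$, put $a=(\pi-1/4)_+$ and $a'=(\pi'-1/4)_+$ coordinatewise. Both have Euclidean norm at most $3/4$. Since $\sqrt{1-x^2}$ is $3/\sqrt7$-Lipschitz on $[0,3/4]$,
$$
\mathrm{Hel}^2(\Gamma(\pi),\Gamma(\pi'))\le(1+9/7)\|a-a'\|_2^2\le3\|\pi-\pi'\|_2^2.
$$
For fixed $I$ and $r$, we have $\mathbb E\|\widehat\pi_{I,r}-\pi_{I,r}\|_2^2\le1/N$. Squared Hellinger distance is jointly convex. After averaging over $r$, the empirical and ideal symbol laws at $I$ therefore have expected squared distance at most $3/N$.

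Apply Lemma A.1 conditionally on the data, with $Q$ the ideal law of the symbol sequence. Under $Q$, the visited intervals are independent of the data. Jensen's inequality bounds the expected total variation distance by $3\sqrt{3T/N}$. Thus $N=\lceil432T/\gamma^2\rceil$ gives (2.2), whether or not $P(W)\le\mu$. Finally, $|G|\le T$, and the sample size is $N\lceil8m/\eta\rceil=O_\gamma(m\mu/\eta^2)$. $\square$

## Appendix B. Proofs of the Upper Bounds

*Proof of Proposition 2.2.* On an axis with thresholds $x_1<x_2<\cdots$, use the cells $(x_{j-1},x_j]$, where $x_0=0$. Pad with empty cells to obtain a tree with $H=\lceil\log K\rceil+1$ levels. Each point lies in at most $H^d$ boxes. Each set $\{z:z\le x\}$ with $x\in\prod_iG_i$ is a disjoint union of at most $H^d$ boxes.

Let $p$ and $\widehat p$ be the vectors of true and empirical box masses. Then $\mathbb E\|\widehat p-p\|_2^2\le H^d/n$. Add independent $N(0,\sigma^2)$ noise to the entries of $\widehat p$, form the CDF sums, clip them to $[0,1]$, and round to the nearest multiple of $\alpha$. The ideal procedure does the same with $p$.

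Before clipping and rounding, the ideal errors are at most $2^{Hd}$ centered Gaussians with variance at most $H^d\sigma^2$. Take $\sigma=c_{d,\gamma}\alpha H^{-(d+1)/2}$ with $c_{d,\gamma}$ small. By a union bound, all these errors are at most $\alpha/2$ in absolute value with probability at least $1-\gamma/2$. By Pinsker's inequality, the expected total variation distance from the ideal law is at most
$$
\frac{\mathbb E\|\widehat p-p\|_2}{2\sigma}\le\frac{H^{d/2}}{2\sigma\sqrt n}.
$$
Hence $n=O_{d,\gamma}(H^{2d+1}/\alpha^2)$ suffices for (2.2). $\square$

*Proof of Proposition 2.3.* Both losses are $1$-Lipschitz in $F$ for the uniform norm, and every CDF admits an output of loss zero. The empirical CDF of $n$ observations satisfies $\mathbb P\{\|\widehat F-F\|_\infty>\alpha\}\le C_de^{-n\alpha^2}$ (Kiefer, 1961).

Let $A'$ run the given algorithm and replace its output $o$ by $\bot$ if $\ell(o,\widehat F)>2\alpha$. Here $\widehat F$ uses $O_d(\alpha^{-2})$ fresh observations and is within $\alpha$ of $F$ with probability at least $0.99$. For $o\ne\bot$, let $\pi_r(o)=\mathbb P\{A'(S;r)=o\}$. If $\ell(o,F)>3\alpha$, then $\pi_r(o)\le0.01$. Two runs of $A'$ agree on an output other than $\bot$ with probability at least $0.96$. Hence $\max_o\pi_r(o)\ge0.9$ with probability at least $1/2$ over $r$.

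Draw $N=\lceil(64/\rho)^2\rceil$ independent inputs for $A'$, once. In each of at most $\lceil\log(8/\rho)\rceil$ rounds, draw a shared seed $r$ and a shared uniform $u\in[0.7,0.9]$. Run $A'(\cdot;r)$ on all $N$ inputs. If some $o\ne\bot$ has frequency $\widehat\pi_r(o)\ge u$, select it and stop. The ideal run uses $\pi_r$ instead. It takes at most two rounds in expectation and selects an output with probability at least $1-\rho/8$. Any output it selects is $3\alpha$-accurate.

In one round, put $E=\max_o|\widehat\pi_r(o)-\pi_r(o)|$, so that $\mathbb EE\le N^{-1/2}$. The two decisions differ only if $u$ lies between the two maximal frequencies or $E\ge0.4$. This has probability at most $8N^{-1/2}$. Whether the ideal run reaches a round is independent of the data and of that round's randomness. The two runs therefore differ with probability at most $16N^{-1/2}\le\rho/4$.

Finally, take a fresh empirical CDF that is within $\alpha$ of $F$ except with probability $\min\{\beta,\rho/8\}$. Return the selected output if there is one and its empirical loss is at most $4\alpha$. Otherwise return an output of empirical loss zero. The result is $5\alpha$-accurate with probability at least $1-\beta$. It equals the ideal selection except with probability $\rho/2$, which proves replicability. The sample bound follows because $\log(1/\rho)\le\rho^{-2}$. $\square$

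*Proof of the upper bound in Theorem 3.3.* Step 1 of Algorithm 1 uses $O_d(m_B/\alpha^2)$ observations and returns sets of size at most $\min\{B,C_d/\alpha\}$. Step 2 therefore uses $O_d(L^{2d+1}/\alpha^2)$ observations. Suppose both steps succeed. If $x_i$ rounds down to $x_i'$, then $(x_i',x_i]$ is disjoint from $G_i$ and has marginal mass at most $\eta$. The total error is at most $(d+1)\eta=\alpha/5$. The disagreement and failure probabilities are each at most $(d+1)\gamma=1/100$, so Proposition 2.3 applies. $\square$

*Proof of the upper bound in Theorem 3.5.* For any $\alpha>0$, define
$$
N(k,\alpha)=\sup_{\tau\in[0,1]^k}n_\tau(B,\alpha,1/100,1/100),\qquad
\Phi(k,\alpha)=\frac{\log^3(2k)}{\alpha^2}+\frac{km_B}{\alpha}.
$$
By Proposition 2.3, it suffices to prove $N\le C\Phi$. For $\alpha\ge1$, we have $N=0$. For $\alpha<1$, fix a constant $\Lambda\ge2$ and put $a=5\Lambda\alpha$. Run the following steps, each with disagreement and failure probabilities $1/300$.

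1. Find $a$-accurate quantiles $l_j$ and $u_j$ at levels $\tau_j-2a$ and $\tau_j+2a$. Set $l_j=1$ or $u_j=B$ when the corresponding level is outside $[0,1]$.
2. Apply Proposition 2.1 with $W=\bigcup_j(l_j,u_j)$, $\mu=6ka$ and $\eta=\alpha/4$. Add all $l_j$ and $u_j$ to the resulting set $G$.
3. Obtain an estimate $\widetilde F$ on $G$ with error $\alpha/4$. Return $q_j=\min\{x\in G:\widetilde F(x)\ge\tau_j-\alpha/2\}$, or $B$ if this set is empty.

Let $q_j^*=\min\{x\in[B]:F(x)\ge\tau_j\}$. Success of Step 1 gives $l_j\le q_j^*\le u_j$ and $P((l_j,u_j))\le6a$, so $P(W)\le\mu$. Suppose the other steps also succeed, and let $x$ be the largest element of $G$ not exceeding $q_j^*$. The interval $(x,q_j^*]$ is contained in $W$ and misses $G$. Hence $F(x)\ge\tau_j-\alpha/4$, which implies $q_j\le x\le q_j^*$. It follows that $F(q_j-1)\le\tau_j$ and $F(q_j)\ge\tau_j-3\alpha/4$.

Implement Step 1 by Proposition 2.3; it needs no data if $\Lambda\alpha\ge1$. Since $|G|=O_\Lambda(k)$,
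$$
N(k,\alpha)\le C_1N(2k,\Lambda\alpha)+C_\Lambda\Phi(k,\alpha),
$$
where $C_1\ge1$ does not depend on $\Lambda$. Also, $\Phi(2k,\Lambda\alpha)\le(8/\Lambda)\Phi(k,\alpha)$. Take $\Lambda=16C_1$. Induction on $\lceil\log_\Lambda(1/\alpha)\rceil$ gives $N\le2C_\Lambda\Phi$. $\square$

## Appendix C. Replicability and Boundary Size

Let $(P_\theta)_{\theta\in[0,1]^D}$ be a family on a finite set. Assume its probabilities are polynomial in $\theta$ and its support is constant on the open cube. We say that its *information is at most $J$* if, on the open cube,
$$
\sum_{x:P_\theta(x)>0}\frac{\{\partial_vP_\theta(x)\}^2}{P_\theta(x)}\le J\|v\|_2^2\qquad\text{for all }v\in\mathbb R^D.
$$
For a fixed seed $r$, an algorithm with $n$ observations has finitely many possible outputs. For each of them, put
$$
\pi_o(\theta)=P_\theta^n\{A(S;r)=o\},\qquad g_o=\min\{1,(4\pi_o-2)_+\}.
$$
Each $g_o$ is Lipschitz and depends on $\theta$ only through $P_\theta$. At most one is nonzero at any point, so $\sum_og_o\le1$.

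**Lemma C.1 (Boundary bound).** *Suppose that, under every $P_\theta$, the algorithm is $\rho$-replicable and accurate with probability at least $1-\beta$, where $\rho,\beta\le1/100$. Then*
$$
\mathbb E_r\sum_{o\text{ accurate for }P_\theta}g_o(\theta)\ge0.94\qquad\text{for every }\theta,\tag{C.1}
$$
$$
\mathbb E_r\int_{[0,1]^D}\sum_o\|\nabla g_o\|_2\,d\theta\le16\rho\sqrt{nJ}.\tag{C.2}
$$

*Proof.* We have $\mathbb E_r\max_o\pi_o\ge\mathbb E_r\sum_o\pi_o^2\ge1-\rho$. Thus $\mathbb P_r\{\max_o\pi_o<3/4\}\le4\rho$. An inaccurate output has $\pi_o\ge3/4$ with probability at most $4\beta/3$ over $r$. Outside these two events, an accurate output has $g_o=1$. This proves (C.1).

Cauchy–Schwarz applied to the score of $P_\theta^n$ gives $\|\nabla\pi_o\|_2\le\sqrt{nJ}$. Almost everywhere, $\nabla g_o$ vanishes unless $1/2<\pi_o<3/4$. Therefore
$$
\sum_o\|\nabla g_o\|_2\le4\sqrt{nJ}\;\mathbf 1\{\max_o\pi_o<3/4\}
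$$
almost everywhere. Integration proves (C.2). $\square$

**Lemma C.2 (Two-point bounds).** *CDF estimation, and quantile estimation with some level $\tau_j\in[1/3,2/3]$, both require at least $c\alpha^{-2}\{\rho^{-2}+\log(1/\beta)\}$ observations.*

*Proof.* For the CDF task, read $\tau_j$ as $1/2$. Give mass $\tau_j-2\alpha+4\alpha\theta$ to the least point of the domain and the rest to the greatest. This family has information at most $80\alpha^2$. No output is accurate at both $\theta=0$ and $\theta=1$.

Sum $g_o$ over the outputs that are accurate at zero. By (C.1), the mean of this sum falls from at least $0.94$ at zero to at most $0.06$ at one. Thus (C.2) gives $16\rho\sqrt{80n\alpha^2}\ge0.88$.

The algorithm also distinguishes the endpoints with each error probability at most $\beta$. Their Kullback–Leibler divergence is at most $80\alpha^2$, so the Bretagnolle–Huber inequality gives $2\beta\ge\frac12e^{-80n\alpha^2}$. $\square$

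## Appendix D. The Lower Bound for Known Thresholds

*Proof of Proposition 3.1.* The extra point in (3.1) has mass at least $1/2$. The information is therefore at most $w\delta^2+2w^2\delta^2D\le\delta^2/D=:J$.

Write a point of $[K]^d$ as $(i,y)$, with $i\in[K]$ and $y\in[K]^{d-1}$. Let $F_\theta$ be the CDF of $P_\theta$. Fix an output $o$ and put $e=F_\theta-o$. Then
$$
\partial e(x)/\partial\theta_z=w\delta\,\mathbf 1\{z\le x\}.
$$

*Step 1: accuracy forces many near ties.* Arrange $[K]$ as the leaves of a four-ary tree of depth $h$. An internal node $u$ is an interval with consecutive children $u_1,\ldots,u_4$. Define
$$
M_u(y)=\max_{i\in u}e(i,y),\qquad Y_u(y)=M_{u_3}(y)-M_{u_1}(y).
$$
Suppressing $y$, we have $M_u\ge\frac12(M_{u_1}+M_{u_3})+\frac12|Y_u|$ and $M_u\ge\frac12(M_{u_2}+M_{u_4})$. Averaging gives
$$
M_u-\frac14\sum_{s=1}^4M_{u_s}\ge\frac14|Y_u|.
$$
Multiply by $|u|/K$ and sum over internal nodes. The left side telescopes to the maximum of $e(\cdot,y)$ minus its mean. If $o$ is accurate for $P_\theta$, then for every $y$,
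$$
\sum_u\frac{|u|}K|Y_u(y)|\le8\alpha.\tag{D.1}
$$
Set $t=16\alpha/h$. Since $\sum_u|u|=Kh$, accuracy implies
$$
\sum_u|u|\,\mathbf 1\{|Y_u(y)|<t\}\ge Kh/2.\tag{D.2}
$$

*Step 2: directions that break the ties.* Let $\psi_u=\mathbf 1_{u_2}-\mathbf 1_{u_4}\in\mathbb R^K$. Each $\psi_u$ has sum zero and is constant on the children of $u$, so these vectors are orthogonal. The prefix sums of $\psi_u$ equal zero on $u_1$ and $|u|/4$ on $u_3$.

For the other coordinates, let $U_1$ be the $K\times K$ matrix with entries
$$
(U_1)_{ij}=\frac1{\pi(j-i+1/2)}.
$$
The numbers $1/\{\pi(l+1/2)\}$ are the Fourier coefficients of the unimodular function $\mathrm i e^{-\mathrm ix/2}$ on $(0,2\pi)$. Thus $U_1$ is a submatrix of a unitary operator and has norm at most one. Moreover, $\sum_{i\le j}(U_1)_{ij}\ge\pi^{-1}\ln(j+1)$, whose average over $j\in[K]$ is at least $(\ln K)/(2\pi)\ge h/5$.

Let $U=U_1^{\otimes(d-1)}$, interpreted as the scalar $1$ when $d=1$. Write $U_{\cdot y}$ for its column indexed by $y$, and put $a_y=\sum_{y'\le y}U_{y'y}$. Then
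$$
\|U\|_{\mathrm{op}}\le1,\qquad a_y>0,\qquad\sum_ya_y\ge K^{d-1}(h/5)^{d-1}.\tag{D.3}
$$
Move $\theta$ in the direction $\psi_u\otimes U_{\cdot y}$. The error $e(\cdot,y)$ stays fixed on $u_1$ and increases at a common rate on $u_3$. Along this direction, $Y_u(y)$ is therefore affine with slope $w\delta|u|a_y/4$.

*Step 3: the vector field.* Let $\chi$ clip a real number to $[-1,1]$, and define
$$
V_o(\theta)=\sum_u\sum_y\chi\{Y_u(y)/t\}\;\psi_u\otimes U_{\cdot y}.
$$
This field is Lipschitz in $\theta$. Orthogonality of the $\psi_u$ and (D.3) give
$$
\|V_o\|_2^2\le\sum_u\|\psi_u\|_2^2\,K^{d-1}\le Dh.
$$
The divergence of each summand is the derivative of its coefficient in its own direction. By Step 2, almost everywhere,
$$
\operatorname{div}V_o=\frac{w\delta}{4t}\sum_ya_y\sum_u|u|\,\mathbf 1\{|Y_u(y)|<t\}\ge0.
$$
Where $o$ is accurate, (D.2), (D.3) and $wD\ge1/8$ yield
$$
\operatorname{div}V_o\ge\frac{w\delta Dh}{8t}\,(h/5)^{d-1}\ge\frac{\kappa_d\delta h^{d+1}}{\alpha}.
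$$

*Step 4: integration by parts.* Apply the divergence theorem to the Lipschitz field $\sum_og_oV_o$. Its norm is at most $\sqrt{Dh}$, and the cube has surface area $2D$. Hence
$$
\int\sum_og_o\operatorname{div}V_o\,d\theta\le\sqrt{Dh}\,\Big\{\int\sum_o\|\nabla g_o\|_2\,d\theta+2D\Big\}.
$$
Average over the seed and use both parts of Lemma C.1:
$$
\frac{\kappa_d\delta h^{d+1}}{2\alpha}\le16\rho\delta\sqrt{nh}+2D^{3/2}\sqrt h.
$$
The assumption $8\alpha D^{3/2}\le\kappa_d\delta$ makes the last term at most half the left side. Thus $\sqrt n\ge\kappa_dh^{d+1/2}/(64\alpha\rho)$. $\square$

## Appendix E. The Lower Bound for Unknown Thresholds

Call an increasing tuple $z_0<x_1<z_1<\cdots<x_M<z_M$ a *configuration*. Write $I_i=[z_{i-1},z_i)$ and $X^{-i}=\{x_j:j\ne i\}$.

**Lemma E.1 (A deleted point is hard to locate).** *Suppose $M\ge2$ and $\log^*B'\ge CM$. There is a law $\Pi$ on configurations in $[B']$ with the following property. For every assignment of subprobability measures $\lambda_X$ on $[B']$ to the $(M-1)$-subsets $X$ of $[B']$,*
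$$
\mathbb E_\Pi\sum_{i=1}^M\lambda_{X^{-i}}(I_i)\le0.1.
$$

*Proof.* Fix an assignment and put $\epsilon=1/(20M)$. Color each set $V=\{v_0<\cdots<v_M\}$ by
$$
\Big(\big\lfloor\epsilon^{-1}\lambda_{V\setminus\{v_{i-1},v_i\}}([v_{i-1},v_i))\big\rfloor\Big)_{i=1}^M.
$$
There are at most $(20M+1)^M$ colors. By Erdős and Rado (1952), a $q$-coloring of $t$-subsets has a monochromatic set of size $s>t\ge2$ once the ground set has size $\operatorname{twr}_t(3sq\log q)$. Here $\operatorname{twr}_1(x)=x$ and $\operatorname{twr}_{t+1}(x)=2^{\operatorname{twr}_t(x)}$. Our assumption thus gives a monochromatic set of size $2M+1$, which we read as a configuration.

Adjoin any two of $z_{i-1},x_i,z_i$ to $X^{-i}$. The three resulting sets have the same color. Under $\lambda_{X^{-i}}$, the masses of $[z_{i-1},x_i)$, $[x_i,z_i)$ and $I_i$ therefore differ pairwise by less than $\epsilon$. The third is the sum of the first two, so it is less than $2\epsilon$. For this configuration, $\sum_i\lambda_{X^{-i}}(I_i)\le0.1$.

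This sum is linear in the assignment. The assignments form a polytope, and there are finitely many configurations. The minimax theorem supplies $\Pi$. $\square$

*Proof of Proposition 3.2.* Place $k$ disjoint blocks of length $B'\ge\sqrt B$ in $[B]$, with one separator point before, between and after them. Take $M=\lfloor c\log^*B\rfloor$, with $c$ small enough for Lemma E.1. Since $B\ge C$, we may assume $M\ge128$. Draw an independent configuration from $\Pi$ in each block $b$, with points $x_{b,i}$ and intervals $I_{b,i}$.

*Step 1: the family.* Put $\omega=10\alpha$. For $\theta\in[0,1]^{kM}$, give $x_{b,i}$ mass $\omega\theta_{b,i}^2/M$. Block $b$ then has mass $\omega S_b$, where $S_b=M^{-1}\sum_i\theta_{b,i}^2$. Put the remaining mass on the separators so that the total mass before block $b$ is $\tau_b-\omega/8$.

The first separator has constant mass. The separator after block $b$ has mass equal to a constant minus $\omega S_b$, which is at least $\omega$ by the spacing assumption. The points $x_{b,i}$ contribute $4\omega\|v\|_2^2/M$ to the information in direction $v$. By Cauchy–Schwarz, the separators contribute at most the same amount. We may therefore take $J=8\omega/M$.

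*Step 2: outputs fall in the intervals.* Below, $\mathbb E$ averages over the seed, the configurations and a uniform $\theta$. If $S_b\ge1/4$, every accurate output $o$ has $x_{b,1}\le o_b\le x_{b,M}$, because $\omega/8>\alpha$. Chebyshev's inequality gives $\mathbb P\{S_b<1/4\}\le12.8/M\le0.1$. Define
$$
f_{b,i}(\theta)=\sum_{o:\,o_b\in I_{b,i}}g_o(\theta).
$$
By (C.1), $\mathbb E\sum_if_{b,i}(\theta)\ge0.84$ for each $b$.

*Step 3: deleting one point.* Let $\theta^{b,i}$ be $\theta$ with coordinate $(b,i)$ set to zero. The resulting distribution depends on the configuration in block $b$ only through $X^{-i}$.

For an $(M-1)$-subset $X$ of that block, give its points independent masses, each distributed as $\omega\theta_{b,1}^2/M$, and define the separator masses as before. For $y$ in the block, let $\lambda_X(y)$ be the mean of $\sum_{o:o_b=y}g_o$ at this distribution. The mean is over these masses, the other blocks and the seed. Each $\lambda_X$ is a subprobability measure, so Lemma E.1 gives
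$$
\mathbb E\sum_if_{b,i}(\theta^{b,i})=\mathbb E_\Pi\sum_i\lambda_{X^{-i}}(I_i)\le0.1.
$$
Since $f_{b,i}(\theta)-f_{b,i}(\theta^{b,i})\le\int_0^1|\partial_{b,i}f_{b,i}|\,d\theta_{b,i}$, we obtain $\mathbb E\sum_i|\partial_{b,i}f_{b,i}|\ge0.7$.

*Step 4: summing over blocks.* An output contributes to at most one $f_{b,i}$ in each block. Cauchy–Schwarz and (C.2) give
$$
0.7k\le\mathbb E\sum_{b,i}|\partial_{b,i}f_{b,i}|\le\sqrt k\;\mathbb E\sum_o\|\nabla g_o\|_2\le16\rho\sqrt{8\omega kn/M}.
$$
Thus $n\ge ckM/(\alpha\rho^2)$. $\square$

## Appendix F. Completing the Lower Bounds

It suffices to prove each term separately. Lemma C.2 supplies the confidence term in both theorems.

*Proof of the lower bound in Theorem 3.5.* We begin with the logarithmic term. Put $\delta=\sqrt\alpha$. Let $h\ge1$ be the largest integer such that $K=4^h$ satisfies
$$
4K\le k+1,\qquad40\alpha K^{3/2}\le\kappa_1\delta.
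$$
If there is none, then $k\le1/\alpha$ forces $k$ to be bounded, and Lemma C.2 suffices. Otherwise $h\ge c\log(2k)$ and $5\alpha\le1/100$. In (3.1), take $d=1$ and
$$
w=\frac{\lfloor(k+1)/(4K)\rfloor}{k+1}.
$$
Then $w>2\alpha$, and $w,2w,\ldots,Kw$ are among the target levels.

Let $R=\lceil w/\alpha\rceil$, and divide the first $(K+1)R<B$ points into consecutive blocks of length $R$. Map an observation $z\le K$ to a uniform point of block $z$. Map $K+1$ to a uniform point of block $K+1$ with probability $w/(1-Kw)$, and otherwise to $B$. Every point in the blocks then has mass in $[(1-\delta)w/R,(1+\delta)w/R]$, hence at most $2\alpha$. The new CDF $F'$ satisfies
$$
F'(iR)=F_\theta(i)\in[iw,\,iw+\delta/4]\quad(i\le K),\qquad F'((K+1)R)>Kw+\alpha.
$$
An $\alpha$-accurate quantile $q_i$ at level $iw$ therefore lies in one of the blocks and satisfies $|F'(q_i)-iw|\le3\alpha$.

Put $o(i)=iw-(q_i-iR)w/R$. The difference $\Delta=F'(q_i)-F'(iR)$ equals $(1+\xi)(q_i-iR)w/R$ for some $|\xi|\le\delta$, and $|\Delta|\le3\alpha+\delta/4$. Hence
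$$
|o(i)-F_\theta(i)|\le3\alpha+2\delta|\Delta|\le5\alpha.
$$
Include the randomness of the map in the shared seed. By convexity of $\sum_o\pi_o^2$, sharing it can only increase the probability of agreement. The resulting CDF estimator is $\rho$-replicable, and Proposition 3.1 with accuracy $5\alpha$ gives $n\ge c\log^3(2k)/(\alpha^2\rho^2)$.

For the domain term, suppose first that $B<\max\{C,(2k)^4\}$. Then $\log^*B=O(\log(2k))$ and $k/\alpha\le\alpha^{-2}$, so the logarithmic term dominates. Otherwise keep every $s$-th level, where $s=\lceil20\alpha(k+1)\rceil\le22$, and discard any level above $1-20\alpha$. At least $\lfloor(k+1)/s\rfloor-1\ge\max\{1,ck\}$ levels remain. Proposition 3.2 applies to them. $\square$

*Proof of the lower bound in Theorem 3.3.* Take $\delta=1$ and $w=1/(4D)$ in (3.1). Let $h\ge1$ be the largest integer with $4^h\le B-1$ and $8\alpha\,4^{3dh/2}\le\kappa_d$. If there is none, then $L\le C_d$ and Lemma C.2 suffices. Otherwise $h\ge c_dL$, and Proposition 3.1 gives the term $L^{2d+1}/(\alpha^2\rho^2)$.

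If $B<1/\alpha$, then $\log^*B=O(L)$ and nothing remains to prove. Otherwise embed a univariate distribution in $[B]\times\{1\}^{d-1}$. An $\alpha$-accurate CDF estimate $o$ yields an $\alpha$-accurate quantile at every level $\tau$: take the least $x$ with $o(x,1,\ldots,1)\ge\tau$, or $B$ if there is none. Theorem 3.5 with $k=\lfloor1/\alpha\rfloor$ gives the term $\log^*B/(\alpha^2\rho^2)$. $\square$
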